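# Long-Run Service Guarantees in Balanced Vehicle Sharing Systems with Finite Parking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trip request in a vehicle sharing system fails when its origin is empty or its destination is full. We ask how many vehicles and docks keep the failure probability of a typical request below $\varepsilon$ indefinitely. We assume instantaneous trips and Poisson demand that may vary in time but is balanced at every station at every moment. Let $\tau\ge1$ bound the request rate of the busiest station divided by the spectral gap of the demand graph. We prove that $O(1/\varepsilon)$ vehicles and $O(\varepsilon^{-1}\log(\tau/\varepsilon))$ docks per station suffice. This holds for any number of stations and any causal rule for redirecting vehicles that find their destination full. When $\tau$ exceeds a fixed power of $1/\varepsilon$, the bound is optimal in the worst case among designs with equal capacities, even if trips to full stations are simply refused. Indeed, for every fixed capacity of at least two, there are balanced networks in which almost all requests fail, whatever the fleet size. Finally, $\varepsilon$ random open-loop relocations per request replace $\tau$ in the bound by the ratio of the largest to the average station activity.

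## I. Introduction

The operator of a bike or car sharing system must choose a fleet size and a number of docks for each station. Too few vehicles leave stations empty, and too few docks leave them full. The two kinds of failure interact across the network. A customer who finds no vehicle deprives another station of a return, and a vehicle that finds no dock must be parked somewhere else.

Čáp, Vajna and Frazzoli [1] bound the probability that any failure occurs in a finite period by a sum of single-station probabilities, and they size the system from this bound. Their analysis ends at the first failure. With bounded stations a failure eventually occurs, so their design must grow with the horizon. Their risk budget is also divided among all stations. This leaves open whether stations of a fixed size can serve nearly all customers of an arbitrarily large network indefinitely.

With unlimited parking, the long-run behavior is well understood because the stationary distribution has product form [2], [3]. If demand is balanced and trips are instantaneous, a system with $k$ stations and $m$ vehicles fails a request with probability
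$$\theta=\frac{k-1}{m+k-1}. \tag{1}$$
This formula underlies the pricing guarantees of Waserhole and Jost [4] and Banerjee, Freund and Lykouris [5]. Elmachtoub and Shi [6] recently obtained tight guarantees for static pricing, again with unlimited parking.

Much less is known with finite parking. Planning models usually treat stations separately [7], [8]. Fricker and Gast [9] analyze the mean-field limit of a homogeneous system. Fricker and Tibi [10] analyze inhomogeneous systems that retain product form. This is the case if routing is reversible and blocked trips are cancelled, or if a rider at a full station continues according to the routing matrix [11]. In general it fails both for reservation systems with asymmetric demand and for riders who look for the nearest free dock. State-dependent admission control, which we do not use, is studied by Kanoria and Qian [12].

This paper gives a long-run guarantee that needs neither product form nor a mean-field limit. We keep the instantaneous trips of the coupled model in [1] and assume that demand is balanced at each moment. We prove three results.

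1. Formula (1) remains accurate with finite parking. The error is exponentially small in the capacity and depends on the network only through one spectral quantity $\tau$ (Theorem 4). Hence $O(\varepsilon^{-1}\log(\tau/\varepsilon))$ docks per station give failure probability at most $\varepsilon$, for any number of stations.
2. A small amount of random open-loop relocation removes the dependence on the shape of the network (Corollary 6).
3. Without such relocation, the factor $\log\tau$ is necessary for designs with equal capacities. A balanced reservation system can be almost entirely gridlocked although the station-by-station model predicts good service (Theorem 7 and Corollary 8).

We know of no earlier long-run guarantee without admission control that is independent of the number of stations, outside the product-form and mean-field settings.

The proofs use several established tools. These are the basic coupling of particle systems [13], path coupling [14] and the transport inequalities it implies [15], and the comparison of many-particle Dirichlet forms through the one-particle gap [16]. The gridlock proof uses the entropy and corrector methods of hydrodynamic limits [17].

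## II. Problem Statement

There are $k\ge2$ stations with $c$ docks each, and $m\le kc$ vehicles. Station $i$ holds $V_i(t)$ vehicles at time $t$. Requests from $o$ to $d\ne o$ form independent Poisson processes with piecewise continuous intensities $\lambda_{od}(t)$. A request has one of three outcomes.

- If $V_o>0$ and $V_d<c$, it succeeds and a vehicle moves from $o$ to $d$ at once.
- If $V_o=0$, it fails and nothing moves.
- If $V_o>0$ and $V_d=c$, it fails. A vehicle is lifted from $o$ and parked at a station with a free dock, possibly $o$ itself, chosen by an *overflow rule*.

The overflow rule may be random and may depend on the whole past, but not on future requests. The *reservation rule* always chooses $o$, which means that the trip is refused. Sending the rider to the nearest free dock is another overflow rule.

We assume that demand is *balanced*:
$$\sum_d\lambda_{id}(t)=\sum_o\lambda_{oi}(t)=:\lambda_i(t)\qquad\text{for all } i,t.$$
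Balance can be obtained by counting Poisson rebalancing trips as requests, as in [3]. Write $\Lambda=\sum_i\lambda_i$ and $\lambda_{\max}=\max_i\lambda_i$. We assume $\Lambda(t)>0$ and $\int_0^\infty\Lambda=\infty$.

The *spectral gap* $\gamma(t)$ is the largest number such that
$$\frac12\sum_{o,d}\lambda_{od}(t)(\varphi_o-\varphi_d)^2\ \ge\ \gamma(t)\sum_i(\varphi_i-\bar\varphi)^2\qquad\text{for all }\varphi\in\mathbb R^k, \tag{2}$$
where $\bar\varphi$ is the mean of the entries of $\varphi$. It is the second smallest eigenvalue of a $k\times k$ graph Laplacian. For $\tau\ge1$, we say that demand has *relaxation number at most $\tau$* if
$$\lambda_{\max}(t)\le\tau\,\gamma(t)\qquad\text{for all }t.$$
Uniform demand allows $\tau=1$. If $\lambda_{od}\ge\delta\lambda_{\max}/k$ for all pairs, with $\delta\le1$, then $\tau=1/\delta$ is allowed. Equal intensities on a bounded-degree expander also give bounded $\tau$.

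Service quality is measured by the probability that a request made at time $t$ fails:
$$p_F(t)=\frac1{\Lambda(t)}\sum_{o,d}\lambda_{od}(t)\,\mathbb P\big(V_o(t)=0\text{ or }V_d(t)=c\big).$$
This is an average over origins and destinations, weighted by demand.

**Problem 1.** Given $\varepsilon\in(0,1/2]$, find a fleet size $m$ and a capacity $c$ for which $\limsup_{t\to\infty}p_F(t)\le\varepsilon$.

A deterministic change of clock does not affect the problem. In Sections III and IV we therefore take $\lambda_{\max}(t)=1$.

## III. Model with Unlimited Parking

An *unlimited system* follows the same rules with $c=\infty$. Let $\Omega_m$ be the set of all allocations of $m$ vehicles to $k$ unlimited stations, and let $\pi_m$ be the uniform distribution on it. We use three standard facts.

**(a) Invariance.** The distribution $\pi_m$ is invariant at all times. Indeed, by balance, the transition rates into a state $x$ and out of it both sum to $\sum_{i:x_i>0}\lambda_i(t)$.

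**(b) Tails.** With $\theta$ as in (1),
$$\pi_m(x_i\ge j)=|\Omega_{m-j}|/|\Omega_m|\le(1-\theta)^j,$$
with equality for $j=1$.

**(c) Urn step.** Draw $x$ from $\pi_m$ and add one vehicle, at station $i$ with probability $(x_i+1)/(m+k)$. The result has law $\pi_{m+1}$.

We compare allocations by the *excess* $\|x-y\|_+=\sum_i(x_i-y_i)^+$. For distributions $\mu$ and $\nu$, let $\mathcal W(\mu,\nu)$ be the least value of $\mathbb E\|x-y\|_+$ over couplings of $x\sim\mu$ and $y\sim\nu$. A random vector may stand for its law in this notation. Both quantities satisfy the triangle inequality. By (c), $\mathcal W(\pi_\ell,\pi_m)=0$ for $\ell\le m$.

**Proposition 2.** *Let $V$ be a system with capacity $c$ and any overflow rule, and let $U$ be an unlimited system driven by the same requests. A request with destination $d$ increases $\|V-U\|_+$ by at most one, and does so only if $U_d\ge c$ just before it. The excess of one unlimited system over another never increases.*

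*Proof.* See the Appendix.

Whether the excess can grow thus depends on $U$ alone, however many stations of $V$ are full. The next proposition shows that an unlimited system relaxes, per station, in a time that does not depend on $k$.

**Proposition 3.** *Suppose demand is balanced with relaxation number at most $\tau$. Let $U$ be an unlimited system on $[s,s+T]$ whose initial state has at most $m$ vehicles and is independent of later requests. If $\mathbb E(U_i(t)+1)^4\le A^2$ for all $i$ and all $t$ in this interval, then*
$$\mathcal W\big(U(s+T),\pi_m\big)\le kA\sqrt{\frac{\tau}{\theta T}}.$$

*Proof.* See the Appendix.

## IV. Guarantee with Finite Parking

**Theorem 4.** *Suppose demand is balanced with relaxation number at most $\tau$. Let $1\le m\le kc$, and let $\theta$ be given by (1). For every overflow rule and every initial allocation,*
$$\limsup_{t\to\infty}\,|p_F(t)-\theta|\ \le\ 121\,c\,(\tau/\theta)^2\,e^{-\theta c/6}.$$
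*If the initial allocation is drawn from $\pi_m$, with the vehicles that do not fit moved to free docks, the same bound holds at every $t\ge0$.*

*Proof.* See the Appendix.

The difficulty is that overflows are rare but never stop, so their effects could accumulate. A group of full stations might even sustain itself by producing further overflows. Proposition 2 alone gives an error that grows linearly with time.

The proof removes old errors by repeatedly changing the comparison system. Suppose that $V$ has some excess over a sample from $\pi_m$. We enlarge the sample by urn steps until each station has received a vehicle with probability at least $1/2$. This covers a fixed fraction of the excess, wherever it is located.

We then keep only the vehicles common to $V$ and the enlarged sample, and run them as an unlimited system. This system stays below the enlarged one, so it rarely reaches level $c$ and little new excess is created. It also has at most $m$ vehicles, so it relaxes to a state that nearly fits under $\pi_m$. We are back at the starting point with less excess. The argument never needs to know how the full stations behave.

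## V. Choosing System Parameters

Theorem 4 gives an explicit solution of Problem 1. We have not optimized the constants.

**Corollary 5.** *Suppose demand is balanced with relaxation number at most $\tau$, and let $\varepsilon\in(0,1/2]$. If*
$$m=\lceil2/\varepsilon\rceil(k-1)\qquad\text{and}\qquad c\ge\frac{144}{\varepsilon}\ln\frac{15\tau}{\varepsilon},$$
*then $\limsup_t p_F(t)\le\varepsilon$ for every overflow rule and every initial allocation. With the random initial allocation of Theorem 4, $p_F(t)\le\varepsilon$ for all $t$.*

*Proof.* See the Appendix.

The operator can also change $\tau$. Suppose that relocations are attempted at total rate $\varepsilon\Lambda(t)$, each between a uniformly random ordered pair of distinct stations. An attempt is dropped if its origin is empty or its destination is full. The schedule of attempts does not depend on the state of the system.

**Corollary 6.** *Suppose demand is balanced and no station is more than $\kappa$ times as busy as the average, that is, $\lambda_{\max}\le\kappa\Lambda/k$. Let $\varepsilon\in(0,1/2]$. With these relocations, $O(1/\varepsilon)$ vehicles and $O(\varepsilon^{-1}\ln(\kappa/\varepsilon))$ docks per station keep the long-run failure probability of customer requests at most $\varepsilon$, for every overflow rule. The implied constants are absolute, and the demand graph need not be connected.*

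*Proof.* See the Appendix.

## VI. Case Study: Gridlock in a Balanced Corridor

Viewed in isolation, a balanced station is a symmetric random walk on $\{0,\dots,c\}$. It is empty with probability $1/(c+1)$ and full with the same probability. The station-by-station model therefore predicts that about $2/\varepsilon$ docks suffice on every balanced network. We now show that this prediction can fail completely. It fails even under the reservation rule, which never sends a vehicle anywhere that a customer did not request.

Let $L\ge n\ge4$ and $\eta=n^{-1/2}$. The *corridor* has districts $r=1,\dots,n$ from west to east. District $r$ has stations $(r,1),\dots,(r,L)$. The intensities are constant in time:

| Trip | Route | Intensity |
|---|---|---|
| local | $(r,u)\to(r,v)$, for $u\ne v$ | $1/L$ |
| eastbound | $(r,u)\to(r+1,u)$ | $\eta$ |
| westbound | $(r+1,u)\to(r,v)$, for all $u,v$ | $\eta/L$ |

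Every station is balanced. Eastbound customers from a station all have the same destination, while westbound customers spread over a whole district.

**Theorem 7.** *The corridor has relaxation number at most $n^{5/2}$. There is an absolute constant $C$ such that, under the reservation rule, for every capacity $c\ge2$ and every fleet size, the stationary failure probability satisfies*
$$(1-p_F)^{c+1}\le c^{C}n^{-1/2}.$$
*In particular, for fixed $c\ge2$, $p_F\to1$ as $n\to\infty$, uniformly in the fleet size.*

*Proof.* See the Appendix.

The mechanism is a small correlation. An eastbound trip uses a vehicle and a dock that the next trip on the same route also needs. For $c\ge2$, this makes the events "origin not empty" and "destination not full" negatively correlated. Westbound trips connect fresh pairs of stations and avoid this effect.

Vehicles therefore drift west, and in equilibrium a difference in occupancy between adjacent districts must offset the drift. These differences have a bounded sum along the corridor. Most districts are thus forced to be nearly empty or nearly full, where the drift vanishes.

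Let $c^*(\varepsilon,\tau)$ be the least $c\ge2$ with the following property. On every balanced network with relaxation number at most $\tau$, some fleet size and initial allocation solve Problem 1 with capacity $c$ under the reservation rule.

**Corollary 8.** *There is an absolute constant $C'$ such that, for $\varepsilon\in(0,1/2]$ and $\tau\ge\varepsilon^{-C'}$,*
$$c^*(\varepsilon,\tau)=\Theta\!\left(\frac{\ln\tau}{\varepsilon}\right).$$

*Proof.* See the Appendix.

## VII. Conclusion

For balanced Poisson demand and instantaneous trips, the parking needed for reliable long-run service is bounded in terms of how quickly vehicles mix, independently of the number of stations. A capacity logarithmic in the relaxation number suffices under every overflow rule. The corridor shows that this dependence is real, so balancing expected flows does not by itself ensure good service. When station activities are comparable, a small amount of random relocation removes it.

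Our results do not cover travel delays or demand that is balanced only on average over a day. The guarantee is an average over requests and need not hold at each station. The lower bound concerns equal capacities. We also do not know whether the reservation rule needs the factor $\ln(1/\varepsilon)$ when $\tau$ is bounded.

## Appendix

We use twice the following inequality, which follows from $\ln z\le z-1$ at $z=\sqrt{v/u}$:
$$u\ln(u/v)-u+v\ge(\sqrt u-\sqrt v)^2\qquad(u,v>0). \tag{3}$$

### Proof of Proposition 2

Consider a request from $o$ to $d$.

If $V_o=0$, then $V$ does not change, the term $(V_o-U_o)^+$ stays zero, and $U_d$ can only grow.

If $V_o>0=U_o$, then $U$ does not change. Lifting the vehicle from $o$ lowers the excess by one, and parking it raises the excess by at most one.

If $V_o>0$ and $U_o>0$, lifting a vehicle in both systems leaves $V-U$ unchanged, and so does parking both at $d$. The remaining possibility is $V_d=c$. Then parking the vehicle of $V$ elsewhere raises the excess by at most one. Parking the vehicle of $U$ at $d$ lowers it by one if $U_d<c$.

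Taking $c=\infty$ gives the last claim. ∎

### Proof of Proposition 3

Let $\mathbf e_i$ be the $i$-th unit vector. For a distribution $\mu$ on allocations, put
$$I(\mu)=\sum_{w\in\mathbb Z_{\ge0}^k}\ \sum_{i,j}\Big(\sqrt{\mu(w+\mathbf e_i)}-\sqrt{\mu(w+\mathbf e_j)}\Big)^2.$$
Let $\mu_t$ be the law of $U(t)$.

**Step 1: $\mathcal W(\mu_t,\pi_m)\le A\sqrt{I(\mu_t)}$.** Fix $\ell\ge1$. On $\Omega_\ell$, the excess is the shortest-path metric of the graph whose edges join $w+\mathbf e_i$ to $w+\mathbf e_j$.

Let $Q$ be the Markov kernel that removes a uniformly chosen vehicle and then makes an urn step. For $i\ne j$,
$$Q(w+\mathbf e_i,w+\mathbf e_j)=\frac{(w_i+1)(w_j+1)}{\ell(\ell+k-1)}.$$
Thus $Q$ is symmetric and preserves $\pi_\ell$.

Couple one step from two adjacent states by removing corresponding vehicles. With probability $1/\ell$, the vehicle in which they differ is removed, and the states merge. Otherwise their urn steps can be made to agree except with probability $1/(\ell+k-1)$, in which case the distance becomes two. The expected distance is
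$$\Big(1-\frac1\ell\Big)\Big(1+\frac1{\ell+k-1}\Big)=1-\delta,\qquad \delta=\frac{k}{\ell(\ell+k-1)}.$$
Composing these couplings along shortest paths shows that $Q$ contracts $\mathcal W$ by the factor $1-\delta$. For $\mu$ supported on $\Omega_\ell$, the triangle inequality then gives $\mathcal W(\mu,\pi_\ell)\le\mathcal W(\mu,\mu Q)/\delta$.

For a 1-Lipschitz function $\varphi$, symmetry of $Q$ gives
$$\mu Q\varphi-\mu\varphi=\frac12\sum_{x,y}Q(x,y)\big(\mu(x)-\mu(y)\big)\big(\varphi(y)-\varphi(x)\big)\le\frac12\sum_{x,y}Q(x,y)|\mu(x)-\mu(y)|.$$
By Kantorovich duality,
$$\mathcal W(\mu,\pi_\ell)\le\frac1{2k}\sum_w\sum_{i,j}(w_i+1)(w_j+1)\,\big|\mu(w+\mathbf e_i)-\mu(w+\mathbf e_j)\big|. \tag{4}$$

The right side is homogeneous of degree one in $\mu$. Conditioning on the number $\ell\le m$ of vehicles and using $\mathcal W(\pi_\ell,\pi_m)=0$, we see that the right side of (4) at $\mu=\mu_t$ bounds $\mathcal W(\mu_t,\pi_m)$. Moreover,
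$$\sum_w\sum_{i,j}(w_i+1)^2(w_j+1)^2\Big(\sqrt{\mu_t(w+\mathbf e_i)}+\sqrt{\mu_t(w+\mathbf e_j)}\Big)^2\le4\sum_{i,j}\mathbb E\big[(U_i+1)^2(U_j+1)^2\big]\le4k^2A^2.$$
The Cauchy–Schwarz inequality completes the step.

**Step 2: $I(\mu_t)$ is small at some time.** Let $S(t)=-\sum_x\mu_t(x)\ln\mu_t(x)$. A balanced graph with positive gap is strongly connected. Hence, for $t>s$, $\mu_t$ is positive on each $\Omega_\ell$ to which it gives mass. The forward equation yields
$$\dot S=\sum_w\sum_{o,d}\lambda_{od}\,\mu_t(w+\mathbf e_o)\ln\frac{\mu_t(w+\mathbf e_o)}{\mu_t(w+\mathbf e_d)}.$$

By balance, $\sum_{o,d}\lambda_{od}\big(\mu_t(w+\mathbf e_o)-\mu_t(w+\mathbf e_d)\big)=0$ for each $w$. Apply (3), and then (2) with $\varphi_i=\sqrt{\mu_t(w+\mathbf e_i)}$. Since $\sum_{i,j}(\varphi_i-\varphi_j)^2=2k\sum_i(\varphi_i-\bar\varphi)^2$ and $\gamma\ge1/\tau$, we obtain
$$\dot S\ge I(\mu_t)/(\tau k).$$

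The number of vehicles is conserved, so $S$ can increase by at most
$$\ln|\Omega_m|\le m+k-1\le k/\theta.$$
Hence $I(\mu_t)\le\tau k^2/(\theta T)$ at some $t\in[s,s+T]$. Step 1 gives the claimed bound at that time. By Proposition 2 and fact (a), $\mathcal W(\mu_t,\pi_m)$ is nonincreasing in $t$, so the bound also holds at time $s+T$. ∎

### Proof of Theorem 4

Put $D(t)=\mathcal W(V(t),\pi_m)/k$, so that $D(t)\le c$. Put also
$$q=e^{-\theta c/2},\qquad B=20\,\theta^{-5/2}\tau^{1/2}.$$
We first prove that, for all $s\ge0$ and $T>0$,
$$D(s+T)\le\Big(1-\frac1{2c}\Big)D(s)+Tq+\frac{B}{\sqrt T}. \tag{5}$$

**Step 1: enlarging the comparison state.** Couple $V(s)$ optimally with $Y\sim\pi_m$. Apply urn steps to $Y$ until it has $m'=2m+k-1$ vehicles, and call the result $Y'$. All of this uses randomness independent of future requests. Then $Y'\sim\pi_{m'}$ and $(k-1)/(m'+k-1)=\theta/2$.

Given $V(s)$ and $Y$, station $i$ receives no new vehicle with probability at most
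$$\prod_{\ell=m}^{m'-1}\frac{\ell+k-1}{\ell+k}=\frac12.$$
Each positive term $(V_i(s)-Y_i)^+$ is at most $c$, and it falls by at least one with probability at least $1/2$. Therefore
$$\mathbb E\|V(s)-Y'\|_+\le\Big(1-\frac1{2c}\Big)kD(s).$$

**Step 2: running the common part.** Let $U(s)$ be the coordinatewise minimum of $V(s)$ and $Y'$. It has at most $m$ vehicles, and $\|V(s)-U(s)\|_+=\|V(s)-Y'\|_+$.

Run $U$ and $Y'$ as unlimited systems with the same requests as $V$. By Proposition 2 and fact (a), $U(t)\le Y'(t)$ and $Y'(t)\sim\pi_{m'}$ for all $t\ge s$. By fact (b), $U_i(t)+1$ is stochastically dominated by a geometric variable on $\{1,2,\dots\}$ with parameter $\theta/2$. Hence
$$\mathbb P(U_i(t)\ge c)\le q,\qquad \mathbb E(U_i(t)+1)^4\le24(2/\theta)^4\le(20\,\theta^{-2})^2.$$

Requests with a given destination arrive at rate at most one. Proposition 2 therefore gives
$$\mathbb E\|V(s+T)-U(s+T)\|_+\le\Big(1-\frac1{2c}\Big)kD(s)+kTq.$$
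Proposition 3 gives $\mathcal W(U(s+T),\pi_m)\le kB/\sqrt T$. The triangle inequality proves (5).

**Step 3: iteration.** Take $T=(B/q)^{2/3}$. The last two terms of (5) are then equal, and their sum is
$$b=2Tq\le15\,\tau^{1/3}\theta^{-5/3}e^{-\theta c/6}.$$
Iterating (5) from starting times in $[0,T]$ gives $\limsup_tD(t)\le2cb$.

Now suppose that $V(0)$ is obtained from $Y\sim\pi_m$ by moving the vehicles that do not fit. By (b), the expected number of moved vehicles is at most $kq/\theta$. Run $Y$ as an unlimited system and apply Proposition 2. Since $T\ge1/\theta$, we get $D(t)\le q/\theta+Tq\le b$ for $t\le T$. Inequality (5) then gives $D(t)\le2cb$ for all $t$.

**Step 4: the failure probability.** Couple $V(t)$ optimally with $Y\sim\pi_m$. Both have $m$ vehicles, so
$$\mathbb E\|V-Y\|_+=\mathbb E\|Y-V\|_+=kD(t).$$
A request from $o$ to $d$ can fail only if $Y_o=0$, $Y_d\ge c$, $V_o<Y_o$, or $V_d>Y_d$. It does fail if $Y_o=0$ and $V_o\le Y_o$. Using $\lambda_i\le1$, we obtain
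$$|p_F(t)-\theta|\le(1-\theta)^c+2kD(t)/\Lambda(t).$$

The Laplacian in (2) has trace $\Lambda$, so $\Lambda\ge(k-1)\gamma\ge k/(2\tau)$. Hence
$$|p_F(t)-\theta|\le e^{-\theta c}+4\tau D(t).$$
Substituting the bounds from Step 3 proves both claims. ∎

### Proof of Corollary 5

The chosen fleet satisfies $m\le kc$ and $\varepsilon/3\le\theta\le\varepsilon/2$. Since $c\,e^{-\theta c/12}\le4.5/\theta$, the error in Theorem 4 is at most $545\,\tau^2\theta^{-3}e^{-\theta c/12}$. This is at most $\theta$ when
$$c\ge\frac{12}{\theta}\ln\frac{545\,\tau^2}{\theta^4}.$$
Our choice of $c$ meets this condition because $545\cdot3^4\le15^4$. The resulting bound on the failure probability is $2\theta\le\varepsilon$. ∎

### Proof of Corollary 6

Count relocation attempts as requests, handled by the reservation rule. This adds $\varepsilon\Lambda/(k(k-1))$ to every intensity. The combined demand is balanced and has gap at least $\varepsilon\Lambda/(k-1)$. Its busiest station has rate at most $(\kappa+\varepsilon)\Lambda/k$. Its relaxation number is therefore at most $2\kappa/\varepsilon$.

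Apply Corollary 5 with $\varepsilon/2$ in place of $\varepsilon$. Customers make up a fraction $1/(1+\varepsilon)$ of all requests, so their long-run failure probability is at most $(1+\varepsilon)\varepsilon/2\le\varepsilon$. ∎

### Proof of Theorem 7

The symmetrized demand graph contains the Cartesian product of a complete graph with weights $1/L$ and a path with weights $\eta/2$. Hence
$$\gamma\ge\min\{1,\ \eta(1-\cos(\pi/n))\}\ge2\eta/n^2.$$
Since $\lambda_{\max}\le1+2\eta\le2$, the relaxation number is at most $n^{5/2}$.

The edges of this product can be traveled in both directions, so the system is an irreducible Markov chain. Let $\mu$ be its stationary law, $x$ its state, and $\mathbb E$ the stationary expectation.

Throughout this proof, $O(u)$ denotes a quantity of absolute value at most $c^{C}u$ for some absolute constant $C$. We often use $n\eta^2=1$ and $1/L\le\eta^2$.

**Step 1: a single station.** On $\{0,\dots,c\}$, let $a(j)=\mathbf 1\{j>0\}$ and $b(j)=\mathbf 1\{j<c\}$. For $\xi\in[0,1]$, let $\nu_\xi$ be the distribution proportional to $\xi^j(1-\xi)^{c-j}$, and let $M(\xi)$ be its mean. Put
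$$\alpha(\xi)=\nu_\xi(a),\qquad\beta(\xi)=\nu_\xi(b),\qquad s(\xi)=\alpha(\xi)+\beta(\xi)\in[1,2].$$
Then $\alpha(\xi)=\xi s(\xi)$ and $\beta(\xi)=(1-\xi)s(\xi)$.

For nonnegative $\alpha,\beta$ with $1\le\alpha+\beta\le2$, let $K_{\alpha,\beta}$ generate the walk on $\{0,\dots,c\}$ with up-rate $\alpha$ and down-rate $\beta$. It is reversible for $\nu=\nu_{\alpha/(\alpha+\beta)}$.

Suppose $\beta\ge\alpha$, and drive walks from all starting points with the same clocks. They have merged once the walk started at $c$ reaches $0$. This takes expected time at most $c(c+1)/(2\beta)\le c(c+1)$. The case $\alpha\ge\beta$ is symmetric. Thus
$$\|e^{tK_{\alpha,\beta}}\varphi-\nu(\varphi)\|_\infty\le2\|\varphi\|_\infty\,2^{-\lfloor t/(2c(c+1))\rfloor}. \tag{6}$$
Let $p$ be a nonnegative row vector of total mass $|p|$. Integrating the derivative of $pe^{tK_{\alpha,\beta}}\varphi$ and using (6) gives
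$$\big\|p-|p|\,\nu\big\|_1=O\big(\|pK_{\alpha,\beta}\|_1\big). \tag{7}$$

Apply (7) with $p=\nu_{\xi'}$ and $(\alpha,\beta)=(\xi,1-\xi)$. It follows that $\nu_\xi$, $\alpha(\xi)$, $\beta(\xi)$, $s(\xi)$ and $M(\xi)$ are $O(1)$-Lipschitz in $\xi$. Also,
$$M'(\xi)=\frac{\operatorname{Var}(\nu_\xi)}{\xi(1-\xi)}\ge\frac1{(c+1)^2}. \tag{8}$$
Indeed, for $\xi\le1/2$ the variance is at least $\nu_\xi(0)\nu_\xi(1)\ge\xi/(c+1)^2$, and the other case is symmetric.

**Step 2: districts are close to equilibrium.** We define the following functions of the state $x$.

- $\alpha_r$ and $\beta_r$ are the fractions of stations in district $r$ that are not empty and not full, respectively.
- $N_r$ is the number of vehicles in district $r$.
- $\xi_r=M^{-1}(N_r/L)$ and $\hat\xi_r=\alpha_r/(\alpha_r+\beta_r)$.
- $B_r=\{r-1,r,r+1,r+2\}\cap\{1,\dots,n\}$.
- $\omega_r$ is the empirical distribution of $(x_{q,u})_{q\in B_r}$ over $u=1,\dots,L$.

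When $\omega_r$ is applied to a function of two variables, these are the coordinates $r$ and $r+1$. Put
$$y_r=\Big\|\omega_r-\bigotimes_{q\in B_r}\nu_{\xi_q}\Big\|_1,\qquad z_r=\Big\|\omega_r-\bigotimes_{q\in B_r}\nu_{\xi_r}\Big\|_1.$$
We prove that
$$\sum_r\mathbb E z_r^2=O(1). \tag{9}$$

*(i) Entropy production.* For stations $i,j$ with $x_i>0$ and $x_j<c$, let $x^{ij}$ be the state after a trip from $i$ to $j$. Sums involving $x^{ij}$ run over such $x$. Put
$$\mathcal E_q=\frac1{L^2}\sum_{i\ne j\text{ in district }q}\ \sum_x\Big(\sqrt{\mu(x)}-\sqrt{\mu(x^{ij})}\Big)^2.$$
Stationarity, applied to the function $\ln\mu$, gives $\sum_{i,j}\lambda_{ij}\sum_x\mu(x)\ln\big(\mu(x)/\mu(x^{ij})\big)=0$. By (3),
$$L\sum_q\mathcal E_q\le\sum_{i,j}\lambda_{ij}\sum_x\big(\mu(x^{ij})-\mu(x)\big)=\sum_{i,j}\lambda_{ij}\,\mathbb E\big[b(x_i)a(x_j)-a(x_i)b(x_j)\big].$$
Local trips cancel on the right by symmetry. Trips between districts $r$ and $r+1$ contribute
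$$\eta L\,\mathbb E\big[\omega_r(b\otimes a-a\otimes b)-(\beta_r\alpha_{r+1}-\alpha_r\beta_{r+1})\big].$$
The bracket compares $\omega_r$ with the product of its marginals, so it is $O(y_r)$. Hence
$$\sum_q\mathcal E_q=O\Big(\eta\sum_r\mathbb Ey_r\Big). \tag{10}$$

*(ii) Local currents.* Fix $r$, a district $q\in B_r$, a level $j<c$, and values $\zeta$ for the coordinates in $B_r\setminus\{q\}$. Put
$$J=\alpha_q\,\omega_r(j,\zeta)-\beta_q\,\omega_r(j+1,\zeta).$$
Let $E_{uv}$ be the event that $x_{q,u}>0$, that $x_{q,v}=j$, and that the other coordinates with index $v$ equal $\zeta$. Define $E'_{uv}$ in the same way with $x_{q,u}<c$ and $x_{q,v}=j+1$. Then
$$J=L^{-2}\sum_{u,v}\big(\mathbf 1_{E_{uv}}-\mathbf 1_{E'_{uv}}\big).$$

For $u\ne v$, the trip from $(q,u)$ to $(q,v)$ is a bijection $x\mapsto x'$ from $E_{uv}$ to $E'_{uv}$. It changes $J$ by $O(1/L)$. Write $\mu'=\mu(x')$ and $J'=J(x')$. Then
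$$\mathbb EJ^2=\frac1{L^2}\sum_{u\ne v}\sum_{x\in E_{uv}}(\mu J-\mu'J')+O(1/L),$$
and
$$\mu J-\mu'J'=\big(\sqrt\mu-\sqrt{\mu'}\big)\big(\sqrt\mu\,J+\sqrt{\mu'}\,J'\big)+\sqrt{\mu\mu'}\,(J-J').$$
By Cauchy–Schwarz, $\mathbb EJ^2\le2\sqrt{\mathcal E_q\,\mathbb EJ^2}+O(1/L)$. Therefore $\mathbb EJ^2=O(\mathcal E_q+1/L)$.

The entries of $\omega_r(\cdot,\zeta)K_{\alpha_q,\beta_q}$ are differences of these currents. By (7), replacing coordinate $q$ with an independent draw from $\nu_{\hat\xi_q}$ changes $\omega_r$ by $O(\sum_{j,\zeta}|J|)$ in $\ell^1$. Comparing the means of coordinate $q$ and using (8) gives the same bound on $|\xi_q-\hat\xi_q|$. We may therefore draw from $\nu_{\xi_q}$ instead.

Each such replacement is an $\ell^1$ contraction. Performing them for all $q\in B_r$ gives $y_r=O(\sum_{q,j,\zeta}|J|)$, where the sum has $O(1)$ terms. Together with (10), this yields
$$\sum_r\mathbb Ey_r^2=O\Big(\eta\sum_r\mathbb Ey_r+\frac nL\Big)=O\Big(\Big(\sum_r\mathbb Ey_r^2\Big)^{1/2}+1\Big).$$
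Thus $\sum_r\mathbb Ey_r^2=O(1)$.

*(iii) Adjacent districts.* The net eastward rate of vehicles from district $r$ to district $r+1$ is $\eta LF_r$, where
$$F_r=\omega_r(a\otimes b)-\alpha_{r+1}\beta_r=s(\xi_r)s(\xi_{r+1})(\xi_r-\xi_{r+1})+O(y_r).$$
An eastward crossing changes $\sum_qN_q^2$ by $2(N_{r+1}-N_r)+2$, and a westward crossing changes it by $2(N_r-N_{r+1})+2$. The total crossing rate is at most $2\eta Ln$. Stationarity therefore gives
$$\sum_{r<n}\mathbb E\big[F_r\,(M(\xi_r)-M(\xi_{r+1}))\big]\le2n/L\le2.$$

Put $\Delta_r=|\xi_r-\xi_{r+1}|$. By (8), $\sum_r\mathbb E\Delta_r^2=O\big(1+\sum_r\mathbb E[y_r\Delta_r]\big)$. Cauchy–Schwarz and (ii) give $\sum_r\mathbb E\Delta_r^2=O(1)$. Since $\nu_\xi$ is Lipschitz in $\xi$, (9) follows.

We also note that, for $q\in B_r$, each of $|\alpha_q-\alpha(\xi_r)|$, $|\beta_q-\beta(\xi_r)|$ and $|\hat\xi_q-\xi_r|$ is $O(z_r)$.

**Step 3: the negative correlation.** For $r<n$, put
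$$\Gamma_r=\omega_r(a\otimes b)-\alpha_r\beta_{r+1},\qquad h(\xi)=\nu_\xi(0)\,\nu_\xi(c)\,\big(1-\nu_\xi(0)-\nu_\xi(c)\big).$$
We prove that
$$\mathbb E\Gamma_r\le-\frac\eta8\,\mathbb Eh(\xi_r)+O\big(\mathbb Ez_r^2+\eta^2\big). \tag{11}$$

Write $K_\xi=K_{\alpha(\xi),\beta(\xi)}$ and $\mathcal K_\xi=K_\xi\otimes\mathrm{Id}+\mathrm{Id}\otimes K_\xi$. Let $\bar a=a-\alpha(\xi)$ and $\bar b=b-\beta(\xi)$, and define
$$g_\xi=\int_0^\infty(e^{tK_\xi}\bar a)\otimes(e^{tK_\xi}\bar b)\,dt.$$
This function has three properties.

- It satisfies $\mathcal K_\xi g_\xi=-\bar a\otimes\bar b$.
- It is *centered*: averaging either variable against $\nu_\xi$ gives zero.
- It is $O(1)$ in supremum norm and $O(1)$-Lipschitz in $\xi$. Indeed, each factor decays as in (6), and by Duhamel's formula each factor is $O(1+t)$-Lipschitz in $\xi$.

The function $G(x)=\omega_r(g_{\xi_r})$ has zero expected drift under $\mu$. Fix a state and write $\xi=\xi_r$, $\nu=\nu_\xi$ and $g=g_\xi$. At each jump, first update $\omega_r$ with $\xi$ held fixed, and then update $\xi$. This splits the drift into three parts.

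*Changes of $\xi$.* These occur at total rate $O(\eta L)$, and each has size $|\xi'-\xi|=O(1/L)$ by (8). Since $g_\xi$ and $g_{\xi'}$ are centered,
$$(\nu\otimes\nu)(g_{\xi'}-g_\xi)=(\nu_\xi-\nu_{\xi'})^{\otimes2}(g_{\xi'})=O(L^{-2}).$$
Replacing $\nu\otimes\nu$ with the updated empirical distribution adds $O((z_r+1/L)/L)$. This part of the drift is therefore $O(\eta z_r+\eta/L)$.

*Local trips.* A station in district $q$ gains a vehicle at rate $\alpha_q+O(1/L)$ if it is not full. It loses one at rate $\beta_q+O(1/L)$ if it is not empty. This part is therefore
$$\omega_r\big((K_{\alpha_r,\beta_r}\otimes\mathrm{Id}+\mathrm{Id}\otimes K_{\alpha_{r+1},\beta_{r+1}})g\big)+O(1/L).$$
Replace either generator with $K_\xi$. The integrand changes by a function of size $O(z_r)$. That function has $\nu\otimes\nu$-mean zero, because $g$ is centered in the other variable. The error is thus $O(z_r^2)$. Since $\omega_r(\bar a\otimes\bar b)=\Gamma_r+O(z_r^2)$, this part equals $-\Gamma_r+O(z_r^2+1/L)$.

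*Trips between districts.* This part is $\eta\,\omega_r(\Phi)+O(\eta/L)$, where $\Phi=O(1)$ is a function of the coordinates in $B_r$ with coefficients among $1,\alpha_q,\beta_q$. The error accounts for westbound trips with $u=v$. Replacing $\omega_r$ with the product of copies of $\nu$ costs $O(\eta z_r)$.

Apart from the eastbound trip $(r,u)\to(r+1,u)$, each term of $\Phi$ changes one argument of $g$ at a rate that does not depend on the other argument. Such terms integrate to zero because $g$ is centered.

For the remaining term, use $\nu(i)\nu(j)=\nu(i-1)\nu(j+1)$ for $i>0$ and $j<c$. With the inner product of $L^2(\nu\otimes\nu)$,
$$\sum_{i>0,\;j<c}\nu(i)\nu(j)\big(g(i-1,j+1)-g(i,j)\big)=\langle g,\,b\otimes a-a\otimes b\rangle=\langle g,\chi\rangle,$$
where $\chi=\bar b\otimes\bar a-\bar a\otimes\bar b$. The last equality again uses centering.

Suppose $0<\xi<1$. On functions of mean zero, $-\mathcal K_\xi$ is self-adjoint with spectrum in $(0,8]$, and it commutes with swapping the two variables. The antisymmetric part of $\bar a\otimes\bar b$ is $-\chi/2$. Hence
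$$\langle g,\chi\rangle=-\tfrac12\big\langle(-\mathcal K_\xi)^{-1}\chi,\chi\big\rangle\le-\tfrac1{16}\|\chi\|^2.$$
Moreover,
$$\|\chi\|^2=2\big(\operatorname{Var}_\nu(a)\operatorname{Var}_\nu(b)-\operatorname{Cov}_\nu(a,b)^2\big)=2h(\xi).$$
So $\langle g,\chi\rangle\le-h(\xi)/8$. For $\xi\in\{0,1\}$, both sides are zero.

Adding the three parts and taking expectations proves (11).

**Step 4: summing along the corridor.** Let $H(\xi)=\int_0^\xi s(v)^2\,dv$, which takes values in $[0,4]$. By the note at the end of Step 2,
$$F_r-\Gamma_r=(\alpha_r+\beta_r)(\alpha_{r+1}+\beta_{r+1})(\hat\xi_r-\hat\xi_{r+1})=H(\hat\xi_r)-H(\hat\xi_{r+1})+O(z_r^2).$$
In stationarity there is no net flow between adjacent districts, so $\mathbb EF_r=0$. Sum over $r<n$. The terms in $H$ telescope, and (9) and (11) give $\eta\sum_{r<n}\mathbb Eh(\xi_r)=O(1)$. Since $h\le1$ and $1/(n\eta)=\eta$,
$$\frac1n\sum_{r=1}^n\mathbb Eh(\xi_r)=O(\eta). \tag{12}$$

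Put $\sigma(\xi)=\min\{\alpha(\xi),\beta(\xi)\}$. For $\xi\le1/2$, let $\rho=\xi/(1-\xi)$. Then $\sigma(\xi)\le\rho$, and since $c\ge2$,
$$h(\xi)\ge\nu_\xi(0)\nu_\xi(c)\nu_\xi(1)\ge\rho^{c+1}/(c+1)^3.$$
By symmetry, $\sigma(\xi)^{c+1}=O(h(\xi))$ for all $\xi$.

Given the state, a local request in district $r$ succeeds with probability at most $\min\{\alpha_r,\beta_r\}\le\sigma(\xi_r)+z_r$. Trips between districts make up at most a fraction $2\eta$ of demand. By (9), $n^{-1}\sum_r\mathbb Ez_r=O(\eta)$. Therefore
$$1-p_F\le\frac1n\sum_r\mathbb E\sigma(\xi_r)+O(\eta).$$
The map $v\mapsto v^{c+1}$ is increasing, convex and $(c+1)$-Lipschitz on $[0,1]$. Jensen's inequality and (12) now give $(1-p_F)^{c+1}=O(\eta)$, which is the claim. ∎

### Proof of Corollary 8

The upper bound follows from Corollary 5.

For the lower bound, let $C$ be the constant in Theorem 7. Choose $C'\ge12C$ large enough that $n=\lfloor\tau^{2/5}\rfloor\ge\max\{4,\tau^{1/3}\}$ whenever $\tau\ge2^{C'}$. The corridor with this $n$ has relaxation number at most $\tau$.

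Suppose that it attains $p_F\le\varepsilon$ with capacity $c\ge2$. Theorem 7 gives
$$e^{-3\varepsilon c}\le(1-\varepsilon)^{c+1}\le c^C\tau^{-1/6}.$$
Taking logarithms and using $\ln c\le\varepsilon c+\ln(1/\varepsilon)$, we obtain
$$(3+C)\,\varepsilon c\ \ge\ \tfrac16\ln\tau-C\ln(1/\varepsilon)\ \ge\ \tfrac1{12}\ln\tau.$$
This is the required lower bound. ∎
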